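# DENSITY DECONVOLUTION WITH A NOISE SAMPLE: OPTIMAL RATES BEYOND THE EMPIRICAL CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=X+\varepsilon$, the density $f$ of $X$ is to be estimated from $n$ copies of $Y$ and $M$ copies of $\varepsilon$. If $f$ has Sobolev regularity $\delta$ and the characteristic function of $\varepsilon$ has order $|u|^{-\gamma}$, the known minimax cost of estimating the noise is $M^{-(1\wedge\delta/\gamma)}$. We show that this changes under the classical condition that $k\ge1$ derivatives of the characteristic function also have their natural decay. The exact exponent becomes $\min\{1,\frac{\delta+k}{\gamma+k},\frac{2\delta}{2\gamma-1}\}$. For nonnegative noise the last term is $2\delta/\gamma$, so that the known rate can be squared. No estimator that plugs in the empirical characteristic function frequency by frequency achieves this gain. Ours gives little weight to the noise observations lying far from the singular points of the noise density. A data-driven version, which knows neither the regularities nor the singular points, loses only logarithmic factors in $M$.

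**Keywords.** Adaptive estimation. Calibration sample. Deconvolution. Empirical characteristic function. Minimax rates.

## 1. Introduction

We work in the convolution model
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$
in which all the $X_j$ and $\varepsilon_j$ are independent, with unknown densities $f$ and $g$ respectively. Besides the $Y_j$, an independent calibration sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$ with density $g$ is observed. The usual way to estimate $f$ is to divide the empirical characteristic function of the first sample by that of the second, and to invert after truncation. We ask whether this makes full use of the calibration sample.

There is a reason to doubt it. The characteristic function of a Laplace or Gamma law decays polynomially because the density has one singular point. Its value at a large frequency $u$ is produced by a neighbourhood of that point of length about $1/u$. The observations falling elsewhere contribute almost nothing to the mean of the empirical characteristic function, and almost all of its variance.

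We first recall what is known. The problem goes back to Diggle and Hall (1993). For $f$ of Sobolev regularity $\delta$ and noise that is ordinary smooth of order $\gamma$, Neumann (1997) proved that the minimax mean integrated squared error (MISE) has order
$$n^{-2\delta/(2\delta+2\gamma+1)}+M^{-(1\wedge\delta/\gamma)}.\tag{2}$$
Johannes (2009) extended this to general source conditions. Comte and Lacour (2011) tabulated the rates for all combinations of smoothness. They also asked how large $M$ must be for the known-noise rate to be preserved, and built a data-driven estimator. Adaptation was taken further by Johannes and Schwarz (2013) and Kappus and Mabon (2014). The lower bounds behind (2) concern classes in which only the *modulus* of the characteristic function of $\varepsilon$ is restricted. Yet bounds on its derivatives are customary in deconvolution; see Fan (1991), and Dattner et al. (2016) for quantile estimation with a noise sample.

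We show that (2) is not the minimax rate under such bounds whenever $\delta<\gamma$, and we find the exact rate. It has three regimes in $M$, and it depends on whether the noise is one-sided, which plays no role in (2). This gives a necessary and sufficient calibration size, which can be the square root of the size given by Comte and Lacour (2011). We also prove that pointwise plug-in estimators cannot improve on (2), even on our smaller classes.

The closest idea in the literature is that of Hoffmann and Reiss (2008), who denoise an operator before inverting it and gain from the sparsity of its wavelet matrix. Their operator is observed in white noise, and the rates obtained in that setting, including those of Delattre et al. (2012) for blockwise diagonal operators, do not go beyond the exponent $1\wedge\delta/\gamma$. We borrow three tools. Lower bounds based on two pairs $(f,g)$ with the same convolution come from Neumann (1997). Our choice of windows uses the comparison principle of Goldenshluger and Lepski (2011). The final cutoff is chosen by a penalized contrast, as in Comte et al. (2006) and Comte and Lacour (2011).

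Section 2 defines the estimators. Section 3 contains the upper and lower bounds, and Section 4 the data-driven procedure. Examples are given in Section 5 and proofs in Section 6.

## 2. Estimation procedure

**2.1. Notations and assumptions.** We write $t^*(u)=\int e^{-iux}t(x)dx$, $\|t\|$ for the $\mathbb L^2$ norm, and $\langle u\rangle=(1+u^2)^{1/2}$. The empirical characteristic functions are
$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{-iuY_j},\qquad \hat g^*(u)=\frac1M\sum_{j=1}^Me^{-iu\varepsilon_{-j}}.$$
Throughout, $\delta>1/2$, $\gamma>1/2$, $l>0$, $L\ge1$, and $k\geq 0$ is an integer. (For $\gamma\le1/2$, the second term of (2) is already $1/M$.) The density $f$ belongs to
$$\mathcal A_\delta(l)=\Big\{f\text{ density}:\ \|f\|_\delta^2:=\int|f^*(u)|^2\langle u\rangle^{2\delta}du\le l\Big\},$$
and $R_n=n^{-2\delta/(2\delta+2\gamma+1)}$ is the known-noise rate. The noise is always ordinary smooth:

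**(A1)** $L^{-1}\langle u\rangle^{-\gamma}\le|g^*(u)|\le L\langle u\rangle^{-\gamma}$ for all $u\in\mathbb R$.

Our two main classes are
$$\mathcal F_{\gamma,k}(L)=\big\{g\text{ satisfying (A1)}:\ g^*\in C^k,\ |(g^*)^{(j)}(u)|\le L\langle u\rangle^{-\gamma-j}\text{ for }j\le k,\ u\in\mathbb R\big\},$$
$$\mathcal F^+_{\gamma,k}(L)=\{g\in\mathcal F_{\gamma,k}(L):\ g=0\text{ on }(-\infty,0)\}.$$
For the upper bounds we allow several singular points $\tau_1,\dots,\tau_N\in[-L,L]$:

**(A2)** For $u\ge1$, $g^*(u)=\sum_{\nu=1}^Ne^{-iu\tau_\nu}a_\nu(u)$, where $a_\nu\in C^k$ and $|a_\nu^{(k)}(u)|\le Lu^{-\gamma-k}$.

**(A3)** $\mathbb P(|\varepsilon-\tau_\nu|\le t)\le Lt^\alpha$ for all $t>0$ and all $\nu$.

Here $0\le\alpha\le\gamma$, and we take $\alpha=0$ if $k=0$. Let $\mathcal G^N_{\gamma,k,\alpha}(L)$ be the set of densities that satisfy (A1)–(A3) for some $\tau_1,\dots,\tau_N$. In particular, $\mathcal G^1_{\gamma,0,0}(L)$ is the class defined by (A1) alone.

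The constants in $\lesssim$ and $\asymp$, and the meaning of "large enough", depend only on the parameters of these classes and on the kernel $K$ and the integer $J$ introduced below.

**2.2. Windowed estimators of $g^*$.** Fix an even $C^\infty$ density $K$ supported in $[-1,1]$ such that $w:=K^*\ge0$; a convolution square will do. Then $w$ is rapidly decreasing, $0\le w\le w(0)=1$ and $|w'|\le1$.

A *list* is a finite sequence $A$ of pairs $(t,b)\in\mathbb R\times[0,\infty)$, with repetitions allowed. Concatenation is written $A\cup B$. The window of a list is
$$w_A(x)=1-\prod_{(t,b)\in A}\big(1-w(b(x-t))\big)\in[0,1].$$
It retains the points within a distance of order $1/b$ from a centre $t$. Repeating a pair makes the window flatter at that centre. Note that $w_{A\cup B}\le w_A+w_B$. We set
$$\hat\theta_A(u)=\frac1M\sum_{j=1}^Me^{-iu\varepsilon_{-j}}w_A(\varepsilon_{-j}),\qquad \hat p_A=\frac1M\sum_{j=1}^Mw_A(\varepsilon_{-j}),\tag{3}$$
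and denote their expectations by $\theta_A(u)$ and $p_A$. The variance of $\hat\theta_A(u)$ is at most $p_A/M$. If some $b$ in $A$ is zero, then $w_A\equiv1$ and $\hat\theta_A=\hat g^*$.

**2.3. Estimators of $f$.** Let $q$ be an estimator of $1/g^*$ built from the calibration sample. We always define it for $u\ge0$ and put $q(-u)=\overline{q(u)}$. For a cutoff $m>0$, let
$$\hat f_m(x)=\frac1{2\pi}\int_{-m}^me^{iux}q(u)\hat f_Y^*(u)du,\qquad \Delta_q(m)=\frac1{2\pi}\int_{-m}^m|q(u)|^2du.\tag{4}$$
Define $f_m$ by $f_m^*=f^*\mathbb 1_{[-m,m]}$. Parseval's formula and the independence of the two samples give
$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+\frac{\mathbb E\Delta_q(m)}n+\frac1{2\pi}\int_{-m}^m|f^*|^2\,\mathbb E|qg^*-1|^2.\tag{5}$$

## 3. Bounds on the $\mathbb L^2$ risk

**3.1. Bias and variance of a window.** All our upper bounds rest on the next lemma.

**Lemma 1.** *Assume (A2) and (A3) with $k\ge1$. Let $J\ge Nk$, $u\ge2$ and $0<b\le u/(4J)$. Let $A$ be a list of length $J$ made of the pairs $(\tau_\nu,b)$, each occurring at least $k$ times. Let $B$ be any list, possibly empty, of length at most $J$ and with second coordinates at most $u/(4J)$. Then*
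$$p_A\lesssim b^{-\alpha},\qquad|\theta_{A\cup B}(u)-g^*(u)|\lesssim b^ku^{-\gamma-k}.$$

For a sample size $z$, which will be $M$ here and of order $M/\log M$ in Section 4, we introduce two frequencies
$$T_1(z)=z^{1/(2\gamma+2k)},\qquad T_2(z)=z^{1/(2\gamma-\alpha)}.$$
Windowing becomes useful at $T_1$, and $g^*$ can be estimated up to $T_2$. The squared relative error will have order
$$\mathcal E_z(u)=\begin{cases}\langle u\rangle^{2\gamma}/z&\text{if }|u|\le T_1(z),\\[2pt] \big(|u|^{2\gamma-\alpha}/z\big)^{2k/(2k+\alpha)}&\text{if }T_1(z)<|u|\le T_2(z).\end{cases}$$
The second range is empty if $k=0$. For $u>0$ in that range, put
$$b_z(u)=\frac1{4J}\big(u^{2\gamma+2k}/z\big)^{1/(2k+\alpha)}.$$
Then $1\le4Jb_z(u)\le u$, and
$$b_z(u)^{2k}u^{-2\gamma-2k}\asymp b_z(u)^{-\alpha}/z\asymp u^{-2\gamma}\mathcal E_z(u).\tag{6}$$
Finally, define
$$\rho(\alpha)=\min\Big\{1,\ \frac{\delta+k}{\gamma+k},\ \frac{2\delta}{2\gamma-\alpha}\Big\}.\tag{7}$$
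On each of its two ranges, $\langle u\rangle^{-2\delta}\mathcal E_z(u)$ has the order of a power of $\langle u\rangle$. Its values at $0$, $T_1$ and $T_2$ give the three terms of (7). Hence
$$\sup_{|u|\le T_2(z)}\langle u\rangle^{-2\delta}\mathcal E_z(u)+T_2(z)^{-2\delta}\lesssim z^{-\rho(\alpha)}.\tag{8}$$

**3.2. Bound on the MISE.** Suppose for now that $k\ge1$ and that the parameters and the $\tau_\nu$ are known. Take $J=Nk$. For $0\le u\le T_1(M)$, let $\hat\theta(u)=\hat g^*(u)$. For $T_1(M)<u\le T_2(M)$, let $\hat\theta(u)=\hat\theta_A(u)$, where $A$ is the list of Lemma 1 with $b=b_M(u)$. Set
$$q(u)=\frac{\mathbb 1\{|\hat\theta(u)|\ge\langle u\rangle^{-\gamma}/(2L)\}}{\hat\theta(u)},\qquad m=n^{1/(2\delta+2\gamma+1)}\wedge T_2(M).\tag{9}$$

**Proposition 1.** *Assume (A1)–(A3) and $f\in\mathcal A_\delta(l)$. For $M$ large enough, the estimator defined by (4) and (9) satisfies $\mathbb E\|\hat f_m-f\|^2\lesssim R_n+M^{-\rho(\alpha)}$.*

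**3.3. The minimax rates.** On our two main classes, (A3) holds automatically.

**Lemma 2.** *Under (A1), we have $\mathbb P(|\varepsilon|\le t)\lesssim t^\alpha$ for all $t>0$ in each of the following cases:*

*(i) $\gamma>1$ and $\alpha=1$;*

*(ii) $0\le\alpha<\gamma\le1$;*

*(iii) $\varepsilon\ge0$ and $\alpha=\gamma$.*

For a class $\mathcal F$ of noise densities, let
$$\mathcal R_{n,M}(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal A_\delta(l),\,g\in\mathcal F}\mathbb E\|\hat f-f\|^2,$$
where $\hat f$ ranges over all estimators based on both samples. Our main result is the following.

**Theorem 1.** *Let $k\ge1$. There exists $L_0=L_0(\gamma,k)$ such that, for $L\ge L_0$ and $n\wedge M$ large enough,*
$$\mathcal R_{n,M}\big(\mathcal F_{\gamma,k}(L)\big)\asymp R_n+M^{-\rho(1)},\qquad \mathcal R_{n,M}\big(\mathcal F^+_{\gamma,k}(L)\big)\asymp R_n+M^{-\rho(\gamma)}.$$

| Noise class | Minimax cost of estimating the noise |
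|---|---|
| (A1) only (Neumann, 1997) | $M^{-1}+M^{-\delta/\gamma}$ |
| $\mathcal F_{\gamma,k}$ | $M^{-1}+M^{-(\delta+k)/(\gamma+k)}+M^{-2\delta/(2\gamma-1)}$ |
| $\mathcal F^+_{\gamma,k}$ | $M^{-1}+M^{-(\delta+k)/(\gamma+k)}+M^{-2\delta/\gamma}$ |

TABLE 1. The term in $M$ of the minimax MISE.

We add four comments.

(1) If $\delta<\gamma$, both new exponents exceed $\delta/\gamma$, already for $k=1$. The noise densities in our lower bound have uniformly bounded moments of every order. The case $k=1$ therefore also gives the minimax MISE on the noise class of Dattner et al. (2016), when the constant defining that class is large enough.

(2) Suppose that the noise is nonnegative, $\delta<\gamma/2$ and $k\ge\delta\gamma/(\gamma-2\delta)$. Then the cost is $M^{-2\delta/\gamma}$, the square of the cost in (2). The function $g^*$ is estimated usefully until it has fallen to order $1/M$, far below the usual truncation level $M^{-1/2}$.

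(3) As $k\to\infty$, the exponent tends to $1$ as soon as $\delta\ge\gamma-1/2$, or $\delta\ge\gamma/2$ for nonnegative noise. In (2), the exponent $1$ requires $\delta\ge\gamma$.

(4) With $\rho$ the relevant exponent, the known-noise rate is attainable if and only if
$$M\gtrsim n^{2\delta/[\rho\,(2\delta+2\gamma+1)]}.$$

**3.4. Lower bounds for plug-in estimators and for unknown singular points.** The gain in Theorem 1 cannot be obtained by a sharper analysis of the usual estimators. Call $\hat f$ a *pointwise plug-in estimator* if there is a measurable function $\Phi$ such that, for all $u$,
$$\hat f^*(u)\in\big\{0,\ \Phi(u,\hat g^*(u),Y_1,\dots,Y_n)\big\}.$$
The choice between the two values may depend on all the data. This allows any truncation or ridge regularization of $1/\hat g^*(u)$, any deterministic kernel, and any data-driven cutoff. In particular, it covers the estimators of Neumann (1997), Johannes (2009) and Comte and Lacour (2011).

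**Theorem 2.** *Let $k\ge1$, $L\ge L_0$, and let $M$ be large enough. For every $n$, every pointwise plug-in estimator satisfies*
$$\sup_{f\in\mathcal A_\delta(l),\ g\in\mathcal F^+_{\gamma,k}(L)}\mathbb E\|\hat f-f\|^2\gtrsim M^{-\delta/\gamma}.$$

The same bound holds on the larger class $\mathcal F_{\gamma,k}(L)$. Not knowing the singular points also has a price.

**Proposition 2.** *Let $\gamma>1$, $k\ge1$, $L\ge L_0$, and let $M$ be large enough. For every $n$,*
$$\mathcal R_{n,M}\big(\mathcal G^2_{\gamma,k,1}(L)\big)\gtrsim(\log M/M)^{2\delta/(2\gamma-1)}.$$

## 4. Model selection

We now assume no knowledge of $\delta,l,\gamma,k,\alpha,N,L$ or the $\tau_\nu$. The user fixes an integer $J\ge1$, which plays the role of the order of a kernel.

**4.1. Choice of the window.** Let $y=10J\log M/M$. For $0\le u\le M$, let $\mathcal L(u)$ be the set of lists of length $J$ whose pairs satisfy
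$$t\in M^{-2}\mathbb Z\cap[-M,M],\qquad b\in\{0\}\cup\Big\{\frac{2^{-j}u}{4J}:\ j=0,\dots,\lfloor\log_2M\rfloor\Big\}.$$
Define
$$V_A=3\sqrt{\hat p_Ay}+6y,\qquad D_A(u)=\max_{B\in\mathcal L(u)}\big(|\hat\theta_{A\cup B}(u)-\hat\theta_A(u)|-V_B\big)_+.$$
Let $\hat A(u)$ minimize $D_A(u)+V_A$ over $\mathcal L(u)$, with ties broken in a fixed order. Our estimator of $g^*(u)$ is $\check\theta(u)=\hat\theta_{\hat A(u)}(u)$. It obeys an oracle inequality that needs no assumption on the noise.

**Proposition 3.** *Let $M\ge16$, $0\le u\le M$ and $\beta_A(u)=\max_{B\in\mathcal L(u)}|\theta_{A\cup B}(u)-\theta_A(u)|$. On an event $\Xi(u)$ of probability at least $1-12M^{-2}$,*
$$|\check\theta(u)-g^*(u)|\le\min_{A\in\mathcal L(u)}\big\{3\beta_A(u)+28\sqrt{p_Ay}+77y\big\}.$$

**4.2. A data-driven estimator of $f$.** The truncation level $M^{-1/2}$ is no longer suitable, so we extrapolate a level from the low frequencies. Let $\hat U$ be the smallest integer $u\in[2,M]$ such that $|\hat g^*(u)|\le M^{-1/4}$, with $\hat U=M$ if there is none. Put
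$$\hat\gamma=\frac{\log M}{4\log\hat U},\qquad\lambda=\log\log(n\wedge M),\qquad q(u)=\frac{\mathbb 1\{u\le M,\ \lambda|\check\theta(u)|^2\ge\langle u\rangle^{-2\hat\gamma}\}}{\check\theta(u)}.\tag{10}$$
With this $q$ in (4), and $Q(m)=\sup_{|u|\le m}|q(u)|$, define
$$\mathrm{pen}(m)=16\,\frac{\Delta_q(m)+Q(m)^2\log^2n}{n},\qquad\hat m=\underset{m\in\{1,\dots,n\}}{\arg\min}\big\{-\|\hat f_m\|^2+\mathrm{pen}(m)\big\}.\tag{11}$$

**Theorem 3.** *Let $Nk\le J$. For $n\wedge M$ large enough,*
$$\sup_{f\in\mathcal A_\delta(l),\ g\in\mathcal G^N_{\gamma,k,\alpha}(L)}\mathbb E\|\hat f_{\hat m}-f\|^2\lesssim R_n+\log\log M\,\Big(\frac{\log M}M\Big)^{\rho(\alpha)}.$$

No relation between $M$ and $n$ is required, and there is no loss in $n$. Up to the logarithmic factors in $M$, the same estimator attains both rates of Theorem 1 for all $k\le J$. Taking $k=0$ shows that it also attains (2), up to those factors, when only (A1) holds. If $N\ge2$, $k\geq 1$, $\alpha=1<\gamma$ and the third term of (7) is the smallest, Proposition 2 shows that the bound is optimal up to the factor $\log\log M$. We do not claim that the logarithms are needed in the other regimes.

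## 5. Examples

The Gamma law has $g^*(u)=(1+iu)^{-\gamma}$ and belongs to $\mathcal F^+_{\gamma,k}(L)$ for every $k$, with $L$ depending on $\gamma$ and $k$. The symmetrized Gamma law has $g^*(u)=\langle u\rangle^{-\gamma}$ and belongs likewise to $\mathcal F_{\gamma,k}(L)$; the case $\gamma=2$ is the Laplace law. Theorem 3 also covers unknown translates of these laws. A mixture of two translated Laplace laws with unequal weights is an example with $N=2$ and $\alpha=1$.

Table 2 compares the rates over the corresponding nonparametric classes when $\delta=1$. The last two columns give the calibration size needed to preserve $R_n$.

| Class | Plug-in cost | Minimax cost | Size for plug-in | Optimal size |
|---|---|---|---|---|
| $\mathcal F_{2,1}$ (Laplace type) | $M^{-1/2}$ | $M^{-2/3}$ | $n^{4/7}$ | $n^{3/7}$ |
| $\mathcal F^+_{2,k}$ (Gamma type, shape 2) | $M^{-1/2}$ | $M^{-\frac{k+1}{k+2}}$ | $n^{4/7}$ | $n^{\frac{2(k+2)}{7(k+1)}}$ |
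| $\mathcal F^+_{4,2}$ (Gamma type, shape 4) | $M^{-1/4}$ | $M^{-1/2}$ | $n^{8/11}$ | $n^{4/11}$ |

TABLE 2. Rates and calibration sizes for $\delta=1$.

These comparisons are asymptotic. The grids and constants of Section 4 were chosen for the proofs, and we have not studied the procedure numerically.

## 6. Proofs

**6.1. Proof of Lemma 1.** Since $w(x)\lesssim(1+|x|)^{-\alpha-1}$, (A3) gives
$$\mathbb E\,w(b(\varepsilon-\tau_\nu))\lesssim\int_0^\infty\mathbb P(b|\varepsilon-\tau_\nu|\le s)(1+s)^{-\alpha-2}ds\lesssim b^{-\alpha}.$$
Summing over the pairs of $A$ bounds $p_A$.

For the bias, introduce the commuting operators
$$\nabla_{t,b}h(s)=\int K(v)\big[h(s)-e^{ivbt}h(s+bv)\big]dv.$$
Multiplying a function by $1-w(b(x-t))$ applies $\nabla_{t,b}$ to its Fourier transform. Therefore
$$g^*(u)-\theta_{A\cup B}(u)=\Big(\prod_{(t,b')\in A\cup B}\nabla_{t,b'}\Big)g^*(u).$$
The $b'$ sum to at most $u/2$, so only values of $g^*$ on $[u/2,3u/2]\subset[1,\infty)$ are involved. We may thus insert (A2).

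In the term of index $\nu$, apply first $k$ factors $\nabla_{\tau_\nu,b}$. We have
$$\nabla_{\tau_\nu,b}^k(e^{-i\tau_\nu\cdot}a_\nu)=e^{-i\tau_\nu\cdot}\,\nabla_{0,b}^ka_\nu.$$
Up to sign, $\nabla_{0,b}^ka_\nu$ is an average of differences of order $k$ with steps at most $b$. At the points involved, its modulus is at most $b^kL(u/2)^{-\gamma-k}$. Each remaining operator at most doubles this bound. Hence the bias is at most $N4^JLb^k(u/2)^{-\gamma-k}$. □

**6.2. Proof of Proposition 1.** Take $M$ so large that $T_1(M)\ge2$. Lemma 1 and (6) give
$$\mathbb E|\hat\theta(u)-g^*(u)|^2\lesssim\langle u\rangle^{-2\gamma}\mathcal E_M(u)$$
for $T_1(M)<u\le T_2(M)$. The same bound is immediate for $0\le u\le T_1(M)$.

Let $\ell(u)=\langle u\rangle^{-\gamma}/(2L)$. Then $|q|\le1/\ell$ and $|qg^*-1|\le|\hat\theta-g^*|/\ell$. The second inequality is clear if $|\hat\theta|\ge\ell$. Otherwise its left side equals $1$, while $|\hat\theta-g^*|\ge\ell$ by (A1). Thus (5) yields
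$$\mathbb E\|\hat f_m-f\|^2\lesssim m^{-2\delta}+\frac{m^{2\gamma+1}}n+\sup_{|u|\le T_2(M)}\langle u\rangle^{-2\delta}\mathcal E_M(u),$$
and we conclude by (8). □

**6.3. Proof of Lemma 2 and of the upper bounds in Theorem 1.** In case (i), $g^*$ is integrable and $\|g\|_\infty\lesssim1$.

In case (ii), we use $w\ge\cos1\ge1/2$ on $[-1,1]$:
$$\mathbb P(|\varepsilon|\le t)\le2\,\mathbb E\,w(\varepsilon/t)=2\int K(v)g^*(v/t)dv\le2Lt^\alpha\int K(v)|v|^{-\alpha}dv.$$

In case (iii), the function $G(\zeta)=(1+\zeta)^\gamma\,\mathbb Ee^{-\zeta\varepsilon}$ is analytic on $\{\operatorname{Re}\zeta>0\}$, continuous on the closure, and of polynomial growth. By (A1), $|G|\le L$ on the imaginary axis. The Phragmén–Lindelöf principle extends this bound to the half-plane. Hence $\mathbb P(\varepsilon\le t)\le e\,\mathbb Ee^{-\varepsilon/t}\le eLt^\gamma$.

Both classes of Theorem 1 satisfy (A2) with $N=1$ and $\tau_1=0$. We apply Proposition 1 with a larger $L$, taking $\alpha=\gamma$ for $\mathcal F^+_{\gamma,k}$, and $\alpha=1$ for $\mathcal F_{\gamma,k}$ when $\gamma>1$. For $\mathcal F_{\gamma,k}$ with $\gamma\le1$, take $\alpha=(2\gamma-2\delta)_+<\gamma$. The third term of (7) is then at least $1$, both for this value and for $\alpha=1$. So $\rho(\alpha)=\rho(1)$. □

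**6.4. Proofs of the lower bounds.**

*6.4.1. Reference densities.* Let $\phi^*(u)=(1-|u|/s)_+e^{-|u|/s}$, with $s\in(0,1]$ fixed so small that $\|\phi\|_\delta^2\le l/4$. The density $\phi$ is the convolution of a Fejér density and a Cauchy density, so $\phi(x)\asymp\langle x\rangle^{-2}$.

**Lemma 3.** *Let $T\in\mathbb R$ and $h\in C^2[T-2,T+2]$. The function with Fourier transform $\phi^*(u-T)h(u)$ is bounded in modulus by $C\|h\|_{C^2[T-2,T+2]}\,\phi$, where $C$ depends only on $s$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Integrating by parts twice shows that the inverse transform of $\chi(u-T)h(u)$ is at most $C\|h\|_{C^2}\langle x\rangle^{-2}$ in modulus. Convolve it with $e^{iTx}\phi(x)$, and use $\langle\cdot\rangle^{-2}*\langle\cdot\rangle^{-2}\lesssim\langle\cdot\rangle^{-2}$. □

We use one of two reference noises:

- Case (+): $\bar g^*(u)=(1+iu)^{-\gamma}$ and $\alpha=\gamma$.
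- Case (±): $\bar g^*(u)=\langle u\rangle^{-\gamma}$, $\gamma>1$ and $\alpha=1$.

In both cases $\alpha\le\gamma$ and $\bar g(x)\gtrsim x^{\alpha-1}$ on $(0,3]$. In case (±), this holds because $\bar g$ is the density of the difference of two independent Gamma variables of shape $\gamma/2$. These two cases suffice: if $\gamma\le1$, then $\rho(1)=\rho(\gamma)$, and $\mathcal F^+_{\gamma,k}\subset\mathcal F_{\gamma,k}$.

*6.4.2. The term in $n$.* This bound is classical, and we include the argument for completeness. Fix $g=\bar g$. Let $T=\lceil n^{1/(2\delta+2\gamma+1)}\rceil$ and $a=cT^{-\delta-1/2}$, and put
$$f^\omega(x)=\phi(x)\Big(1+a\sum_{j=1}^T\omega_j\cos((T+4j)x)\Big),\qquad\omega\in\{0,1\}^T.$$
The terms have disjoint spectra, $aT\le c$, and $\|f^\omega-\phi\|_\delta\lesssim c$. For small $c$ we thus have $f^\omega\in\mathcal A_\delta(l)$ and $f^\omega*\bar g\ge\frac12\phi*\bar g\gtrsim\phi$.

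If $\omega$ and $\omega'$ differ in one coordinate, Lemma 3 gives $|(f^\omega-f^{\omega'})*\bar g|\lesssim aT^{-\gamma}\phi$. The $\chi^2$ divergence between the two laws of $Y_1$ is then $\lesssim a^2T^{-2\gamma}\le c^2/n$. Moreover, for any $\omega,\omega'$, the quantity $\|f^\omega-f^{\omega'}\|^2$ equals $a^2\|\phi\|^2/2$ times their Hamming distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk $\gtrsim Ta^2\asymp R_n$.

*6.4.3. Perturbation of the noise.* Let $\psi$ be a $C^\infty$ density supported in $[1,2]$. Choose $C_0\ge3$ such that $|\psi^*(v)|\le1/4$ for $|v|\ge C_0$. Consider parameters
$$b\ge1,\qquad T\ge C_0b,\qquad0<\eta\le(b/T)^k.$$
Let $\tau=0$ in case (+), and $\tau\in[0,1]$ in case (±). For a constant $c\in(0,1/2]$, define
$$d(x)=c\,\eta\,b\,T^{-\gamma-1}\big[\psi(bx)\cos(Tx)\big]',\qquad g_\tau=\bar g+d(\cdot-\tau),$$
$$\bar f(x)=\phi(x)\big(1+cT^{-\delta}\cos(Tx)\big),\qquad f_\tau^*=\bar f^*\,\bar g^*/g_\tau^*.$$

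**Lemma 4.** *One can choose $c$ and $L_0$, independently of $b,T,\eta,\tau$, so that the following hold.*

*(a) $\bar g$ and $g_0$ belong to $\mathcal F^+_{\gamma,k}(L_0)$ in case (+), and to $\mathcal F_{\gamma,k}(L_0)$ in case (±). In case (±), $\bar g$ and all the $g_\tau$ belong to $\mathcal G^2_{\gamma,k,1}(L_0)$.*

*(b) $\int(g_\tau-\bar g)^2/\bar g\le\eta^2b^\alpha T^{-2\gamma}$.*

*(c) $\bar f$ and $f_\tau$ belong to $\mathcal A_\delta(l)$, and $f_\tau*g_\tau=\bar f*\bar g$.*

*(d) $|f_\tau^*-\bar f^*|\le|\bar f^*|/2$, and $\int_{T-1}^{T+1}|f_\tau^*-\bar f^*|^2\gtrsim\eta^2T^{-2\delta}$.*

*Proof.* The constants $C$ below do not depend on $c$. The function $d$ has integral zero, is supported in $[1/b,2/b]$, and satisfies $|d|\le Cc\eta bT^{-\gamma}$. On the support of $d(\cdot-\tau)$ we have $\bar g\ge b^{1-\alpha}/C$. Hence
$$|d(\cdot-\tau)|\le Cc\,\eta\, b^\alpha T^{-\gamma}\,\bar g\le Cc\,\bar g,\qquad\int d(\cdot-\tau)^2/\bar g\le Cc^2\eta^2b^\alpha T^{-2\gamma}.$$
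For small $c$, $g_\tau$ is thus a density with $g_\tau\le2\bar g$, and (b) holds.

Next,
$$d^*(u)=c\,\eta\,T^{-\gamma}\,\frac{iu}{2T}\Big[\psi^*\Big(\frac{u-T}b\Big)+\psi^*\Big(\frac{u+T}b\Big)\Big].\tag{12}$$
Put $W(u)=1+\big||u|-T\big|/b$. Then $|u|/T\le W(u)$ and $\langle u\rangle\le2TW(u)$. Since $\psi^*$ is a Schwartz function, for $j\le k\vee2$ we get
$$|(d^*)^{(j)}(u)|\le Cc\,\eta\,T^{-\gamma}b^{-j}W(u)^{-\gamma-j}\le Cc\,\eta\,\langle u\rangle^{-\gamma}\min\big\{1,(T/b)^j\langle u\rangle^{-j}\big\}.\tag{13}$$
As $\eta(T/b)^j\le1$ for $j\le k$, this proves the first statement of (a). For the second, take singular points $0$ and $\tau$, with $a_1=\bar g^*$ and $a_2=d^*$ (or $a_2=0$ for $\bar g$). Assumption (A3) holds because $\bar g$ is bounded.

Let $r=e^{-i\tau\cdot}d^*/\bar g^*$ and $h=-r/(1+r)$, so that $f_\tau^*=\bar f^*(1+h)$. By (13), $\|r\|_{C^2(\mathbb R)}\le Cc$. For small $c$ it follows that $\|h\|_{C^2(\mathbb R)}\le Cc\le1/2$ and $|h|\ge|r|/2$. Lemma 3, applied at $0$ and $\pm T$, gives $|f_\tau-\bar f|\le Cc\,\phi$. Since $\bar f\ge\phi/2$, $h(0)=0$ and $h(-u)=\overline{h(u)}$, the function $f_\tau$ is a density. Moreover,
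$$\|f_\tau\|_\delta\le\tfrac32\|\bar f\|_\delta\le\tfrac32(\sqrt l/2+Cc)\le\sqrt l.$$
This proves (c) and the first part of (d).

Finally, let $|u-T|\le1$. The first term in the bracket of (12) has modulus at least $\cos(1/2)\ge3/4$, and the second at most $1/4$. Hence $|d^*(u)|\ge c\eta T^{-\gamma}/6$, and $|h(u)|\gtrsim\eta$. On this interval $\bar f^*(u)=\frac c2T^{-\delta}\phi^*(u-T)$, and (d) follows. □

*6.4.4. End of the proof of Theorem 1.* Compare $(\bar f,\bar g)$ with $(f_0,g_0)$. By (c), the $Y_j$ have the same law under both. If $M\eta^2b^\alpha T^{-2\gamma}\le1$, then by (b) the $\chi^2$ divergence between the laws of all the data is at most $e-1$. Any test between two laws with $\chi^2$ divergence at most $\kappa$ has error probabilities summing to at least $e^{-\kappa}/2$ (Tsybakov, 2009, Section 2.4). By (d), the minimax risk is therefore $\gtrsim\eta^2T^{-2\delta}$.

For large $M$, the following three choices are admissible:

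| $T$ | $b$ | $\eta$ | order of $\eta^2T^{-2\delta}$ |
|---|---|---|---|
| $C_0$ | $1$ | $C_0^{-k}M^{-1/2}$ | $M^{-1}$ |
| $T_1(M)$ | $1$ | $T^{-k}$ | $M^{-(\delta+k)/(\gamma+k)}$ |
| $T_2(M)$ | $T/C_0$ | $C_0^{-k}$ | $M^{-2\delta/(2\gamma-\alpha)}$ |

Together with 6.4.2, they give both lower bounds. □

*6.4.5. Proof of Theorem 2.* Use Lemma 4 in case (+), with $T=C_1M^{1/(2\gamma)}$, $b=T/C_0$ and $\eta=C_0^{-k}$. Fix $u\in[T-1,T+1]$.

The statistic $\hat g^*(u)$ depends only on the wrapped variables $u\varepsilon_{-j}\bmod2\pi$; see Epps (1993) for this point of view. For $g\in\{\bar g,g_0\}$, the law of each wrapped variable has Fourier coefficients $g^*(ju)$, $j\in\mathbb Z$. Since $\gamma>1/2$, its $\chi^2$ divergence from the uniform law is
$$\sum_{j\ne0}|g^*(ju)|^2\lesssim u^{-2\gamma}.$$
If $C_1$ is large, the wrapped sample is thus within total variation distance $1/4$ of a uniform sample, under either hypothesis. The $Y_j$ are independent of it and have the same law under both. So the two laws of $\Phi(u,\hat g^*(u),Y_1,\dots,Y_n)$ are within distance $1/2$.

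Let $\sigma(u)=|f_0^*(u)-\bar f^*(u)|$. One of the events $\{|\Phi-\bar f^*(u)|\ge\sigma(u)/2\}$ and $\{|\Phi-f_0^*(u)|\ge\sigma(u)/2\}$ always occurs. Their probabilities under the respective hypotheses therefore sum to at least $1/2$. By (d), the value $0$ is at distance at least $\sigma(u)$ from both $\bar f^*(u)$ and $f_0^*(u)$. Hence
$$\mathbb E_{\bar f,\bar g}|\hat f^*(u)-\bar f^*(u)|^2+\mathbb E_{f_0,g_0}|\hat f^*(u)-f_0^*(u)|^2\ge\sigma(u)^2/8.$$
Integrating over $u$ and using (d) gives a maximal risk $\gtrsim T^{-2\delta}\asymp M^{-\delta/\gamma}$. □

*6.4.6. Proof of Proposition 2.* Use Lemma 4 in case (±), with $T=(4\gamma M/\log M)^{1/(2\gamma-1)}$, $b=T/C_0$ and $\eta=C_0^{-k}$. Let $\tau$ be uniform on $\{j/b:0\le j<\lfloor b\rfloor\}$.

The functions $d(\cdot-\tau)$ have integral zero, and their pairwise products vanish. By (b) and (c), the $\chi^2$ divergence of the resulting mixture from the law under $(\bar f,\bar g)$ is at most
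$$\lfloor b\rfloor^{-1}\exp(MT^{1-2\gamma})=\lfloor b\rfloor^{-1}M^{1/(4\gamma)}\le1$$
for large $M$. By (d), every $f_\tau$ is at distance at least $c'T^{-\delta}$ from $\bar f$, for some $c'>0$. Apply the testing bound of 6.4.4 to the test $\mathbb 1\{\|\hat f-\bar f\|\ge c'T^{-\delta}/2\}$. This gives a maximal risk $\gtrsim T^{-2\delta}$. □

**6.5. Proof of Proposition 3.** We omit the argument $u$. There are at most $(2M^3+1)(\log_2M+2)\le M^4$ admissible pairs. Hence there are at most $2M^{8J}$ lists $A$ that belong to $\mathcal L(u)$ or are the concatenation of two of its elements.

For each of them, apply Bernstein's inequality to $\hat p_A$, $\operatorname{Re}\hat\theta_A$ and $\operatorname{Im}\hat\theta_A$. The summands are bounded by $1$ and have variance at most $p_A$. Outside an event of probability at most $12M^{8J}e^{-My}\le12M^{-2}$, all these quantities are within $\sqrt{2p_Ay}+y$ of their means. This defines $\Xi(u)$.

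On $\Xi(u)$ we have $|\hat p_A-p_A|\le p_A/2+2y$. Thus $p_A\le2\hat p_A+4y$ and $\hat p_A\le3p_A/2+2y$, which gives
$$|\hat\theta_A-\theta_A|\le2\sqrt{p_Ay}+2y\le V_A\le4\sqrt{p_Ay}+11y.\tag{14}$$

Now let $A,B\in\mathcal L(u)$. Since $V_{A\cup B}\le V_A+V_B$, we have $|\hat\theta_{A\cup B}-\hat\theta_A|\le\beta_A+2V_A+V_B$. So $D_A\le\beta_A+2V_A$. Comparing $\hat\theta_{\hat A}$ and $\hat\theta_A$ with $\hat\theta_{A\cup\hat A}$, we obtain
$$|\hat\theta_{\hat A}-\hat\theta_A|\le(D_{\hat A}+V_A)+(D_A+V_{\hat A})\le2(D_A+V_A)\le2\beta_A+6V_A.$$
If $B$ contains a pair with $b=0$, then $\theta_{A\cup B}=g^*$. Hence $|\hat\theta_A-g^*|\le V_A+\beta_A$. Altogether $|\check\theta-g^*|\le3\beta_A+7V_A$, and (14) ends the proof. □

**6.6. Proof of Theorem 3.** Put $z=1/y$, $T_1=T_1(z)$, $T_2=T_2(z)$ and $\rho=\rho(\alpha)$. We take $M$ so large that $M\ge L$ and $T_1\ge2$.

*6.6.1. Study of $\check\theta$.* We claim that for $0\le u\le T_2\wedge M$, on $\Xi(u)$,
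$$|\check\theta(u)-g^*(u)|^2\lesssim\langle u\rangle^{-2\gamma}\mathcal E_z(u).\tag{15}$$
If $u\le T_1$, apply Proposition 3 to a list with $b=0$, for which $\beta_A=0$ and $p_A=1$.

If $u>T_1$, then $1\le4Jb_z(u)\le u\le M$, so the grid contains some $b\in[b_z(u),2b_z(u)]$. Let $A^0$ be a list as in Lemma 1 with this $b$. Obtain $A\in\mathcal L(u)$ by moving its centres to the nearest grid points. Then
$$\|w_{A\cup B}-w_{A^0\cup B}\|_\infty\le JbM^{-2}\le1/M\le y$$
for every list $B$. By Lemma 1, $\beta_A\lesssim b^ku^{-\gamma-k}+y$ and $p_A\lesssim b^{-\alpha}+y$. Since $\alpha\le\gamma$, we have $b^\alpha\le T_2^\alpha\le z$, that is, $y\le b^{-\alpha}$. Proposition 3 now gives
$$|\check\theta(u)-g^*(u)|\lesssim b^ku^{-\gamma-k}+\sqrt{b^{-\alpha}y},$$
and (15) follows from (6).

*6.6.2. Study of $q$.* Let $\Omega$ be the event that $|\hat g^*(u)-g^*(u)|\le M^{-1/4}/2$ for all integers $u\in[2,M]$. By Hoeffding's inequality, $\mathbb P(\Omega^c)\le4Me^{-\sqrt M/16}$.

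On $\Omega$, (A1) implies $\hat U\asymp M^{1/(4\gamma)}$, so $|\hat\gamma-\gamma|\lesssim1/\log M$. Therefore, on $\Omega$,
$$\langle u\rangle^{\hat\gamma}\asymp\langle u\rangle^\gamma\ \text{ for }|u|\le M,\qquad|q(u)|^2\lesssim\lambda\langle u\rangle^{2\gamma}\ \text{ for all }u.\tag{16}$$
In all cases $\hat\gamma\le\log M$, so $\sup|q|^2\le\lambda(2M)^{2\log M}$. Hence $\mathbb E[(1+\sup|q|^2)\mathbb 1_{\Omega^c}]\le1/M$ for large $M$. It follows that, for all $u$ and all $m\ge1$,
$$\mathbb E|q(u)g^*(u)-1|^2\lesssim\lambda,\qquad\mathbb E\,Q(m)^2\lesssim\lambda m^{2\gamma}.\tag{17}$$

Let $T=(c_1T_2)\wedge M$, where $c_1\in(0,1)$ is a constant. By taking $c_1$ small and then $M$ large, we can make $\sup_{|u|\le T}\mathcal E_z(u)$ as small as we wish. We do this so that (15) implies $|\check\theta(u)-g^*(u)|\le|g^*(u)|/2$ for $0\le u\le T$.

On $\Omega\cap\Xi(u)$ we then have $|\check\theta(u)|\ge\langle u\rangle^{-\gamma}/(2L)$. By (16), the indicator in (10) equals $1$ once $\lambda$ is large enough. On this event, therefore, $|q(u)|\le2L\langle u\rangle^\gamma$ and $|q(u)g^*(u)-1|^2\lesssim\mathcal E_z(u)$. On $\Omega\setminus\Xi(u)$ we use (16) and $\lambda\mathbb P(\Xi(u)^c)\lesssim1/M$. This gives
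$$\mathbb E|q(u)g^*(u)-1|^2\lesssim\mathcal E_z(u)+M^{-1},\qquad\mathbb E|q(u)|^2\lesssim\langle u\rangle^{2\gamma}\qquad(|u|\le T).\tag{18}$$

Define $F$ by $F^*=qg^*f^*$. Combining (8), (17) and (18), and using $M^{-2\delta}\le M^{-1}\le z^{-\rho}$, we obtain
$$\mathbb E\|F-f\|^2\lesssim z^{-\rho}+M^{-1}+\lambda T^{-2\delta}\lesssim\lambda z^{-\rho}.\tag{19}$$

*6.6.3. Study of $\hat m$.* We condition on the calibration sample, so that $q$ and $F$ are fixed. Define $F_m$ by $F_m^*=F^*\mathbb 1_{[-m,m]}$, and put $\xi_m=\hat f_m-F_m$ and $H_m^2=\mathrm{pen}(m)/16$.

Among real functions $t$ with spectrum in $[-m,m]$, the estimator $\hat f_m$ minimizes
$$\|t\|^2-2\int t\hat f_n=\|t-F\|^2-\|F\|^2-2\int t\xi_n,$$
and the minimum is $-\|\hat f_m\|^2$. By (11), for every $m\le n$,
$$\|\hat f_{\hat m}-F\|^2\le\|F_m-F\|^2+2\|\hat f_{\hat m}-F_m\|\,\|\xi_{m\vee\hat m}\|+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
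The product term is at most $\frac12\|\hat f_{\hat m}-F\|^2+\frac12\|F_m-F\|^2+4\|\xi_{m\vee\hat m}\|^2$. Hence
$$\|\hat f_{\hat m}-F\|^2\le3\|F_m-F\|^2+4\,\mathrm{pen}(m)+8\sum_{m'=1}^n\big(\|\xi_{m'}\|^2-4H_{m'}^2\big)_+.\tag{20}$$

We use the integrated form of the inequality of Talagrand (1996); see Comte and Lacour (2011, Lemma 4). Let $Z$ be the supremum of the absolute values of the centred empirical means of $n$ i.i.d. variables, over a countable class of real functions. Suppose that the functions are bounded by $\Lambda$ and have variances at most $v$, and that $\mathbb EZ\le H$. Then, with universal constants $C,c>0$,
$$\mathbb E(Z^2-4H^2)_+\le C\Big(\frac vne^{-cnH^2/v}+\frac{\Lambda^2}{n^2}e^{-cnH/\Lambda}\Big).$$
The norm $\|\xi_m\|$ is such a supremum, for the functions
$$x\mapsto\frac1{2\pi}\int_{-m}^m\overline{t^*(u)}\,q(u)e^{-iux}du,$$
where $t$ runs over a countable dense subset of the real unit ball of $\mathbb L^2$. By the Cauchy–Schwarz inequality we may take $\Lambda^2=\Delta_q(m)$. The density of $Y_1$ is bounded by $\|f\|_\infty$, and $\|f\|_\infty\lesssim1$ since $\delta>1/2$. By Parseval's formula we may thus take $v=\|f\|_\infty Q(m)^2$. Since $\mathbb E\|\xi_m\|^2\le\Delta_q(m)/n$, we may take $H=H_m$. (If $\Delta_q(m)=0$, then $\xi_m=0$ and there is nothing to bound.)

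These values give $nH^2/v\gtrsim\log^2n$ and $nH/\Lambda\ge\sqrt n$. The conditional expectation of the sum in (20) is therefore
$$\lesssim Q(n)^2\big(e^{-c'\log^2n}+e^{-c\sqrt n}\big)$$
for some $c'>0$. By (17), its expectation is $\lesssim1/n$.

*6.6.4. Conclusion.* We have $\|F_m-F\|\le\|f_m-f\|+\|F-f\|$. So (19) and (20) give, for every $m\le n$,
$$\mathbb E\|\hat f_{\hat m}-f\|^2\lesssim m^{-2\delta}+\mathbb E\,\mathrm{pen}(m)+\lambda z^{-\rho}+n^{-1}.$$
Take $m=\lfloor n^{1/(2\delta+2\gamma+1)}\wedge T\rfloor$. Then $m^{-2\delta}\lesssim R_n+z^{-\rho}$. By (17), (18) and $\lambda\le\log\log n$,
$$\mathbb E\,\mathrm{pen}(m)\lesssim\frac{m^{2\gamma+1}+\lambda m^{2\gamma}\log^2n}n\lesssim R_n.$$
Since $z\asymp M/\log M$ and $\lambda\le\log\log M$, the theorem follows. □
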